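\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\bF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\1}{\mathbf 1}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\Large\bf Power utility with insider's information and counterparty risk: a direct proof of the BSDE characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an insider who knows the barrier that triggers the default of a counterparty. She invests, with limited short selling, in an asset whose price drops at the default. For a Brownian reference filtration, a fixed value of the barrier and a power utility with exponent in $(0,1)$, Hillairet and Jiao characterized the before-default value process as the smallest positive solution of a backward stochastic differential equation (BSDE). We give a short proof of this theorem, with one factor in its terminal condition corrected. The volatility and the market price of risk need only be square integrable along almost every path. The value is assumed finite, which we show to be necessary for the equation to have a solution. The proof rests on It\^o's formula, martingale representation and the completeness of $L^1$, and it also produces an optimal strategy.
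\end{abstract}

\section{Introduction}

An investor with private information solves her portfolio problem in a larger filtration than the rest of the market. In the model of Hillairet and Jiao \cite{HJ}, the information is the barrier $L$ whose crossing causes a counterparty to default. The risky asset loses part of its value at that moment, so the insider's short positions have to be limited. For each value $l$ of the barrier, her problem splits into an after-default part, which is a classical complete market problem, and a before-default part, which carries the constraint. The main theorem of \cite{HJ}, Theorem 4.10, solves the second part for the utility $x^p/p$, $0<p<1$: the normalized value process is the smallest positive solution of a BSDE. Proposition 4.12 there deduces a maximizing sequence of strategies. All our references to \cite{HJ} are to the arXiv text of 2012.

The difficulty is to show that the BSDE has a solution at all. Its driver is not Lipschitz, and the coefficients satisfy no boundedness or moment condition. The proof in \cite{HJ} follows Jiao and Pham \cite{JP}. Dynamic programming makes the value process a supermartingale, and the drift in its Doob--Meyer decomposition is identified with the help of an optimal strategy. The existence of that strategy is not established in \cite{HJ}. In \cite{JP} it comes from the duality theory of Kramkov and Schachermayer \cite{KS}. The closest general result is due to Nutz \cite{Nutz}, who derives the Bellman equation and the minimality of the value process for semimartingale prices and closed constraints. He too starts from an optimal strategy, and refers for its existence to convex duality, for instance \cite{KZ}. Hu, Imkeller and M\"uller \cite{HIM} solve the equation first, but they need a bounded market price of risk and Kobylanski's theory of quadratic BSDEs \cite{Kob}.

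In this paper the solution and the optimal strategy are constructed together. Along a maximizing sequence, the terminal utilities form a Cauchy sequence in $L^1$. We do not try to show beforehand that the limit $G$ is attained by a strategy. Instead, we use the martingale $\E[G|\F_t]$ to write down a strategy and a process that has the dynamics required by the BSDE. If $\hat G$ is the terminal utility of this strategy, a three-term expansion gives $\E[(G-\hat G)^2/\hat G]\le0$. This proves at once that the terminal condition holds and that the strategy is optimal. We need no dynamic programming principle, Doob--Meyer decomposition, duality theorem, closedness theorem for attainable claims or existence theorem for BSDEs. The argument does use the convexity of the constraint and the Brownian filtration, so it does not replace \cite{Nutz} in its full generality.

The ingredients have well-known ancestors. The Cauchy property is a uniform convexity argument, like the Hilbert projection theorem or Csisz\'ar's construction of entropy projections \cite{Csi}. Our strategy is the constrained num\'eraire portfolio, in the sense of Karatzas and Kardaras \cite{KK}, under the probability with density proportional to $G$. Such changes of measure appear in Kramkov and S\^{\i}rbu \cite{KSi}. The identification of $G$ with $\hat G$ adapts the uniqueness argument for the num\'eraire portfolio in Becherer \cite{Bec}. Our contribution is to combine these ideas into a self-contained existence proof.

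Section 2 describes the default and the information. Section 3 sets up the problem for a fixed barrier and settles the position to be held at the default time. Section 4 solves the after-default problem and proves the main theorem. Section 5 contains two explicit examples.

\section{Default model and information}

Let $W$ be a Brownian motion on $(\Omega,\mathfrak A,\mathbb P)$ and let $\bF=(\F_t)_{t\ge0}$ be its augmented natural filtration. This is the setting in which \cite{HJ} applies martingale representation. Fix a horizon $T$. We write $L^2_{loc}(W)$ for the predictable processes $\phi$ with $\int_0^T\phi_t^2dt<\infty$ a.s. Besides It\^o's formula, we use two textbook facts \cite[Chapters II, IV and V]{RY}.

\begin{itemize}
\item[(F1)] $\F_0$ is trivial. If $G>0$ is integrable and $\F_T$-measurable, then $M_t=\E[G|\F_t]$ has a continuous, strictly positive version, and $dM_t=M_t\zeta_tdW_t$ for some $\zeta\in L^2_{loc}(W)$.
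\item[(F2)] A nonnegative It\^o process with nonpositive drift and constant initial value is a supermartingale. This follows from localization and Fatou's lemma.
\end{itemize}

\noindent$\bullet$ {\it The default time}

Let $\lambda$ be a positive progressive process with $\Lambda_t=\int_0^t\lambda_sds<\infty$. For $l>0$ put $\tau_l=\inf\{t:\Lambda_t\ge l\}$. The counterparty defaults at $\tau_L$, where $L$ is a positive random variable.

\medskip
\noindent$\bullet$ {\it The insider's information}

The insider observes $\bF$ and knows $L$ from the start. Under Jacod's hypothesis \cite{Jac}, in the form assumed in \cite{HJ}, the conditional law of $L$ given $\F_T$ has a strictly positive density $p_T(l)$ with respect to the law of $L$. Conditioning on $L=l$ then amounts to replacing $L$ by $l$ and weighting expectations by $p_T(l)$.

Like the main theorem of \cite{HJ}, our results concern a fixed $l$. The return to the random barrier is a separate statement \cite[Theorem 3.5]{HJ}, which we neither use nor reprove. From now on we write
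\[
\tau=\tau_l,\qquad \rho=\tau\wedge T .
\]
All we need of $p_T(l)$ is that it is strictly positive and $\F_T$-measurable.

\section{The insider's problem}

\subsection{Strategies and wealth}

The bond is constant. The risky asset has return $\mu_tdt+\sigma_tdW_t$ before $\tau$. It loses the fraction $\gamma_\tau$ of its value at $\tau$, where $\gamma$ is progressive with values in $(0,1)$. Afterwards its return is $\mu^1_tdt+\sigma^1_tdW_t$, with coefficients that may depend on $\tau$. The drifts and volatilities are progressive, and we take them predictable after a change on a $dt\otimes d\mathbb P$-null set. The volatilities do not vanish. With $\theta=\mu/\sigma$ and $\theta^1=\mu^1/\sigma^1$, we assume only that
\begin{equation}\label{int}
\int_0^\rho(\theta_t^2+\sigma_t^2)\,dt+\int_\rho^T|\theta^1_t|^2dt<\infty\quad\text{a.s.}
\end{equation}

Fix a short-selling limit $\delta\ge0$. Let $\cC$ be the set of predictable processes $\pi\ge-\delta$ with $\int_0^\rho|\pi_t\sigma_t|^2dt<\infty$ a.s. It contains the constants $a\ge-\delta$. Investing the proportion $\pi\in\cC$ of a unit capital in the risky asset gives, before the loss at default, the strictly positive continuous wealth
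\[
X^\pi_0=1,\qquad dX^\pi_t=\1_{t\le\rho}\,X^\pi_t\pi_t(\mu_tdt+\sigma_tdW_t).
\]
The set $\{X^\pi:\pi\in\cC\}$ is convex. Indeed, $\varepsilon X^\pi+(1-\varepsilon)X^{\pi'}$ is generated by the proportion
\[
\frac{\varepsilon X^\pi\pi+(1-\varepsilon)X^{\pi'}\pi'}{\varepsilon X^\pi+(1-\varepsilon)X^{\pi'}},
\]
which lies between $\pi$ and $\pi'$ and hence belongs to $\cC$.

At default the wealth is multiplied by $J^\pi=1-\pi_\tau\gamma_\tau\1_{\tau\le T}$. The admissible before-default strategies form the set
\[
\cA=\{\pi\in\cC: J^\pi>0\text{ a.s.}\},
\]
denoted by $\cA^{0,\delta}_l$ in \cite{HJ}. An after-default strategy is a predictable process $\kappa$ with $\int_\rho^T|\kappa_t\sigma^1_t|^2dt<\infty$ a.s. It multiplies the wealth by $N^\kappa_T$, where
\[
N^\kappa_0=1,\qquad dN^\kappa_t=\1_{t>\rho}\,N^\kappa_t\kappa_t(\mu^1_tdt+\sigma^1_tdW_t).
\]

\subsection{The optimization problem}

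Let $U(x)=x^p/p$ with $0<p<1$, and let $X_0>0$ be the initial capital. The value of the insider's problem at the barrier $l$ is
\begin{equation}\label{V}
V^\delta_0(l)=\sup_{\pi\in\cA,\ \kappa}\E\big[p_T(l)\,U(X_0X^\pi_\rho J^\pi N^\kappa_T)\big]\in(0,\infty].
\end{equation}

\subsection{Short selling at the default time}

The position at $\tau$ can be chosen independently of the rest of the strategy.

\begin{Lem}\label{jump}
Every $\pi\in\cC$ satisfies $J^\pi\le1+\delta\gamma_\tau\1_{\tau\le T}$. The strategy
\[
\pi^\flat=\pi\1_{\lb0,\tau\lb}-\delta\1_{\lb\tau\rb}
\]
belongs to $\cA$, attains this bound, and satisfies $X^{\pi^\flat}=X^\pi$.
\end{Lem}

\begin{proof}
The bound follows from $\pi\ge-\delta$ and $\gamma>0$. Since $\Lambda$ is continuous, nondecreasing and adapted, the set $\lb0,\tau\lb\,=\{\Lambda<l\}$ is predictable. So is $\lb0,\tau\rb$, whose indicator is adapted and left-continuous, and hence so is their difference $\lb\tau\rb$. Thus $\pi^\flat$ is predictable. On $\lb0,\rho\rb$ it differs from $\pi$ at one instant at most, which does not affect $X^\pi$.
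\end{proof}

\begin{Rem}
In \cite{HJ}, a strategy of the form $\pi^\flat$ is regarded as non-predictable and is approximated. The lemma shows that it is admissible. It also explains why a limit is needed. Holding $-\delta$ at the instant $\tau$ and nothing at other times gives the terminal wealth $X_0(1+\delta\gamma_\tau\1_{\tau\le T})$. If $\mathbb P(\tau\le T)>0$, monotone convergence yields $V^\delta_0(l)\to\infty$ as $\delta\to\infty$; compare \cite[Proposition 3.3]{HJ}.
\end{Rem}

\section{Solving the two problems}

\subsection{The after-default problem}

For power utility, the classical martingale method \cite{KLS} reduces to H\"older's inequality. We include the argument for completeness. Define $Z$ by $Z_0=1$ and $dZ_t=-\1_{t>\rho}Z_t\theta^1_tdW_t$, and set
\[
\Gamma=\big(p_T(l)Z_T^{-p}\big)^{1/(1-p)},\qquad K=\E[\Gamma|\F_\rho]^{1-p}\in(0,\infty].
\]
On $\{T<\tau\}$ we have $K=p_T(l)$. On $\{\tau\le T\}$, $K$ is the variable $K_{\tau_l}$ of \cite{HJ}.

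\begin{Pro}\label{after}
For $\pi\in\cA$, let $R^\pi=K(X^\pi_\rho J^\pi)^p$. Then
\begin{equation}\label{before}
V^\delta_0(l)=U(X_0)\sup_{\pi\in\cA}\E[R^\pi].
\end{equation}
If $K<\infty$ a.s., one after-default strategy is optimal for all $\pi\in\cA$.
\end{Pro}

\begin{proof}
For every $\kappa$, the process $ZN^\kappa$ is a positive local martingale equal to $1$ up to time $\rho$. By H\"older's inequality and (F2),
\[
\E[p_T(l)(N^\kappa_T)^p|\F_\rho]=\E[\Gamma^{1-p}(Z_TN^\kappa_T)^p|\F_\rho]\le K.
\]
Conversely, let $\Gamma'$ be $\F_T$-measurable with $0<\Gamma'\le\Gamma$ and $c:=\E[\Gamma'|\F_\rho]<\infty$. The martingale $D_t=\E[\Gamma'/c\,|\F_t]$ equals $1$ up to $\rho$, and $dD=D\eta\,dW$ by (F1). It\^o's formula gives $D/Z=N^\kappa$ for $\kappa=(\eta+\theta^1)/\sigma^1$. For this strategy,
\[
\E[p_T(l)(N^\kappa_T)^p|\F_\rho]=\E[\Gamma^{1-p}(\Gamma'/c)^p|\F_\rho]\ge c^{1-p}.
\]
Now condition on $\F_\rho$ in \eqref{V}. The choice $\Gamma'=\Gamma\wedge n$ and monotone convergence give \eqref{before}. If $K<\infty$, take $\Gamma'=\Gamma$.
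\end{proof}

\subsection{The before-default problem}

For $t\in[0,T]$ and $\nu\in\cA$, let $\cA(t,\nu)$ be the set of $\pi\in\cA$ that agree with $\nu$ on $[0,t]$. The normalized value process of \cite{HJ} is
\begin{equation}\label{Y}
Y_t=\frac1{(X^\nu_t)^p}\esssup_{\pi\in\cA(t,\nu)}\E\big[\1_{t<\tau}R^\pi\,\big|\,\F_{t\wedge\tau}\big].
\end{equation}
For $y>0$ and $z,a\in\mathbb R$, put
\[
h_t(y,z,a)=p\Big[(\mu_ty+\sigma_tz)a-\frac{1-p}2\,y\,\sigma_t^2a^2\Big],\qquad
f(t,y,z)=\max_{a\ge-\delta}h_t(y,z,a).
\]
The BSDE is, for $0\le t\le\rho$,
\begin{equation}\label{BSDE}
Y_t=\1_{T<\tau}\,p_T(l)+\1_{t<\tau\le T}\,K(1+\delta\gamma_\tau)^p+\int_t^\rho f(s,Y_s,\phi_s)\,ds-\int_t^\rho\phi_s\,dW_s .
\end{equation}
Let $L^+_l$ be the class of real-valued $(\F_{t\wedge\tau})$-adapted processes on $[0,T]$ that are strictly positive before $\tau$ and vanish from $\tau$ on. A \emph{solution} is a process in $L^+_l$ that satisfies \eqref{BSDE}, with all terms finite, for some $\phi\in L^2_{loc}(W)$.

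We first remove the jump from the problem and from the equation. Set
\[
\xi=K(1+\delta\gamma_\tau\1_{\tau\le T})^p,\qquad v=\sup_{\pi\in\cC}\E[\xi(X^\pi_\rho)^p].
\]
The variable $\xi$ is strictly positive and $\F_\rho$-measurable. By Lemma \ref{jump},
\begin{equation}\label{flat}
R^\pi\le\xi(X^\pi_\rho)^p\quad(\pi\in\cA),\qquad R^{\pi^\flat}=\xi(X^\pi_\rho)^p\quad(\pi\in\cC),
\end{equation}
so $V^\delta_0(l)=U(X_0)v$. The first two terms on the right of \eqref{BSDE} add up to $\xi\1_{t<\tau}$. Hence the solutions of \eqref{BSDE} are exactly the processes $y_t\1_{t<\tau}$, where $y$ is a strictly positive continuous adapted process, stopped at $\rho$, such that
\begin{equation}\label{cont}
dy_t=-f(t,y_t,\phi_t)\,dt+\phi_t\,dW_t\ \text{ on }\lb0,\rho\rb,\qquad y_\rho=\xi .
\end{equation}

We need two lemmas. The first is the usual computation behind the martingale optimality principle, as in \cite{HIM,JP,Nutz}.

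\begin{Lem}\label{ito}
Let $y$ be a strictly positive It\^o process, stopped at $\rho$, with $dy=-g\,dt+\phi\,dW$. For every $\pi\in\cC$, on $\lb0,\rho\rb$,
\begin{equation}\label{prod}
d\big(y(X^\pi)^p\big)=(X^\pi)^p\Big\{\big(h(y,\phi,\pi)-g\big)\,dt+(\phi+p\sigma\pi y)\,dW\Big\}.
\end{equation}
In particular, if $g=f(\cdot,y,\phi)$, then $y(X^\pi)^p$ is a supermartingale.
\end{Lem}

\begin{proof}
We have $d(X^\pi)^p=p(X^\pi)^p\{(\mu\pi-\frac{1-p}2\sigma^2\pi^2)\,dt+\sigma\pi\,dW\}$, and the product rule gives \eqref{prod}. The last assertion follows from $h(y,\phi,\pi)\le f(\cdot,y,\phi)$ and (F2).
\end{proof}

\begin{Lem}\label{limit}
Assume $v<\infty$. There are strategies $\pi^n\in\cC$ such that $G_n=\xi(X^{\pi^n}_\rho)^p$ converges a.s. to an $\F_\rho$-measurable variable $G$ with $\E[G]=v$ and $G>0$ a.s.
\end{Lem}

\begin{proof}
For $|u|<1$ we have
\[
|(1+u)^p-(1-u)^p|\le2|u|,\qquad 2-(1+u)^p-(1-u)^p\ge p(1-p)u^2 .
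\]
The first inequality holds because $(1\pm u)^p$ lies between $1$ and $1\pm u$. The second holds because $\binom p{2j}<0$ for all $j\ge1$ and $\binom p2=-p(1-p)/2$. Writing $x,x'>0$ as $m(1\pm u)$ with $m=(x+x')/2$, we obtain
\[
p(1-p)\,(x^p-x'^p)^2\le4m^p\,(2m^p-x^p-x'^p).
\]
Choose $\pi^n\in\cC$ with $\E[G_n]\to v$, and take $x=X^{\pi^n}_\rho$, $x'=X^{\pi^k}_\rho$. By convexity of the set of wealth processes, $\E[\xi m^p]\le v$. Multiply the last display by $\xi^2$, take square roots and apply the Cauchy--Schwarz inequality. This gives
\[
p(1-p)\,\big(\E|G_n-G_k|\big)^2\le4v\,\big(2v-\E[G_n]-\E[G_k]\big).
\]
So $(G_n)$ converges in $L^1$, and a.s. along a subsequence, to some $G\ge0$ with $\E[G]=v$.

To see that $G>0$, mix $X^{\pi^n}$ with the constant wealth $1$. For $0<\varepsilon<1$,
\[
v\ge\E\big[\xi\big((1-\varepsilon)X^{\pi^n}_\rho+\varepsilon\big)^p\big]\ge(1-\varepsilon)\,\E[G_n\1_{G>0}]+\varepsilon^p\,\E[\xi\1_{G=0}].
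\]
Letting $n\to\infty$ yields $\E[\xi\1_{G=0}]\le v\,\varepsilon^{1-p}$. Since $\varepsilon$ is arbitrary and $\xi>0$, the event $\{G=0\}$ is null.
\end{proof}

We can now prove the main theorem.

\begin{Thm}\label{main}
Let $\bF$ be the Brownian filtration, let $0<p<1$, $\delta\ge0$ and $l>0$, and assume \eqref{int}. The BSDE \eqref{BSDE} has a solution if and only if $V^\delta_0(l)<\infty$. In that case:
\begin{enumerate}
\item[(i)] The process $Y$ of \eqref{Y} does not depend on $\nu$, and a version of it is the smallest solution of \eqref{BSDE} in $L^+_l$. Moreover, $V^\delta_0(l)=U(X_0)Y_0$.
\item[(ii)] Let $\phi$ be the integrand associated with $Y$, and let
\begin{equation}\label{feedback}
\hat\pi_t=\max\Big(-\delta,\ \frac{\mu_tY_t+\sigma_t\phi_t}{(1-p)\sigma_t^2Y_t}\Big),\qquad t<\tau,
\end{equation}
be the maximizer in the driver. Then $\pi^*=\hat\pi\1_{\lb0,\tau\lb}-\delta\1_{\lb\tau\rb}$ belongs to $\cA$ and attains the supremum in \eqref{before}.
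\end{enumerate}
\end{Thm}

\begin{Rem}\label{compare}
Part (i) is Theorem 4.10 of \cite{HJ}. The two statements differ in three respects.
\begin{enumerate}
\item In \cite{HJ} the term $K(1+\delta\gamma_\tau)^p$ is divided by $p$. That divisor is already contained in the normalization by $U$ and must be deleted, as the first example of Section 5 shows.
\item The driver is written there as an essential supremum over admissible strategies with $\nu_\tau=-\delta$. This equals $f$ before $\tau$, because by Lemma \ref{jump} every constant $a\ge-\delta$ can be held until $\tau$.
\item Finiteness of the value is implicit there. The theorem shows that the conclusion cannot hold without it.
\end{enumerate}
\end{Rem}

\begin{proof}[Proof of Theorem \ref{main}]
If $\tilde y$ solves \eqref{cont}, Lemma \ref{ito} gives
\begin{equation}\label{upper}
\E[\xi(X^\pi_\rho)^p|\F_t]\le\tilde y_t(X^\pi_t)^p,\qquad\pi\in\cC,\ 0\le t\le T.
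\end{equation}
With $t=0$ we get $v\le\tilde y_0<\infty$, which proves necessity. From now on assume $v<\infty$, and take $G_n$ and $G$ from Lemma \ref{limit}.

\medskip
\noindent{\it Step 1: the dynamics.}
Let $M_t=\E[G|\F_t]$. This martingale is stopped at $\rho$, and $dM=M\zeta\,dW$ by (F1). Define
\[
\hat\pi=\max\Big(-\delta,\frac{\theta+\zeta}\sigma\Big),\qquad\hat X=X^{\hat\pi},\qquad y=\frac M{\hat X^p}.
\]
Since $|\sigma\hat\pi|\le|\theta+\zeta|$, we have $\hat\pi\in\cC$. The process $y$ is a strictly positive It\^o process, stopped at $\rho$, with $y_0=v$. Write $dy=-g\,dt+\phi\,dW$. Formula \eqref{prod} for $\pi=\hat\pi$ must agree with $dM=M\zeta\,dW$. Therefore, almost everywhere on $\lb0,\rho\rb$,
\[
g=h(y,\phi,\hat\pi),\qquad\phi+p\sigma\hat\pi y=y\zeta .
\]
By the second identity,
\[
\partial_ah(y,\phi,\hat\pi)=p\big[\mu y+\sigma\phi-(1-p)y\sigma^2\hat\pi\big]=p\,y\,\sigma^2\Big(\frac{\theta+\zeta}\sigma-\hat\pi\Big).
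\]
This is zero where $\hat\pi>-\delta$ and nonpositive where $\hat\pi=-\delta$. As $h$ is strictly concave in $a$, $\hat\pi$ is its unique maximizer on $[-\delta,\infty)$. Hence $g=f(\cdot,y,\phi)$, and $\hat\pi$ is given by \eqref{feedback} with $y$ in place of $Y$.

\medskip
\noindent{\it Step 2: the terminal condition.}
Let $\hat G=\xi\hat X_\rho^p$, so that $y_\rho=\xi G/\hat G$. By Step 1 and Lemma \ref{ito},
\[
\E[G\,G_n/\hat G]=\E[y_\rho(X^{\pi^n}_\rho)^p]\le y_0=v .
\]
Fatou's lemma gives $\E[G^2/\hat G]\le v$. We also have $\E[G]=v$, and $\E[\hat G]\le v$ because $\hat\pi\in\cC$. Thus
\[
\E\Big[\frac{(G-\hat G)^2}{\hat G}\Big]=\E\Big[\frac{G^2}{\hat G}\Big]-2\,\E[G]+\E[\hat G]\le v-2v+v=0 .
\]
So $\hat G=G$ and $y_\rho=\xi$. This shows that $y$ solves \eqref{cont}.

\medskip
\noindent{\it Step 3: minimality and optimality.}
We now know that $\E[\xi\hat X_\rho^p|\F_t]=M_t=y_t\hat X_t^p$. Taking $\pi=\hat\pi$ in \eqref{upper} shows that $y\le\tilde y$ for every solution $\tilde y$ of \eqref{cont}. By Lemma \ref{jump} and \eqref{flat}, $\pi^*=\hat\pi^\flat$ belongs to $\cA$ and $R^{\pi^*}=G$. Since $\E[G]=v$, the strategy $\pi^*$ is optimal.

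It remains to identify $y$ with \eqref{Y}. Fix $t$ and $\nu$. The variable $\1_{t<\tau}R^\pi$ is $\F_\tau$-measurable, so we may condition on $\F_t$ instead of $\F_{t\wedge\tau}$. For $\pi\in\cA(t,\nu)$, \eqref{flat} and \eqref{upper} give
\[
\E[R^\pi|\F_t]\le y_t(X^\nu_t)^p .
\]
The strategy that follows $\nu$ on $[0,t]$ and $\pi^*$ afterwards belongs to $\cA(t,\nu)$. On $\{t<\tau\}$ its reward is $G\,(X^\nu_t/\hat X_t)^p$, so equality holds on this event. Hence $Y_t=y_t\1_{t<\tau}$ a.s. Finally, $\tau>0$ gives $Y_0=v$.
\end{proof}

The approximation result \cite[Proposition 4.12]{HJ} follows at once.

\begin{Pro}
Under the assumptions of Theorem \ref{main}, suppose that $V^\delta_0(l)<\infty$ and let $\hat\pi$ be as in \eqref{feedback}. Let $(\tau_n)$ be stopping times increasing to $\tau$, with $\tau_n<\tau$ on $\{\tau<\infty\}$. Then the strategies
\[
\nu^n=\hat\pi\1_{\lb0,\tau_n\rb}-\delta\1_{\rb\tau_n,\tau\rb}
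\]
belong to $\cA$, and $U(X_0)\,\E[R^{\nu^n}]\to V^\delta_0(l)$.
\end{Pro}

\begin{proof}
We have $\nu^n\in\cC$, and $\nu^n_\tau=-\delta$ on $\{\tau\le T\}$. So $\nu^n\in\cA$ and $R^{\nu^n}=\xi(X^{\nu^n}_\rho)^p$. Let $X^{-\delta}$ be the wealth of the constant strategy $-\delta$. By continuity of paths,
\[
X^{\nu^n}_\rho=\hat X_{\tau_n\wedge T}\,X^{-\delta}_\rho/X^{-\delta}_{\tau_n\wedge T}\longrightarrow\hat X_\rho\quad\text{a.s.}
\]
Fatou's lemma gives $\liminf_n\E[R^{\nu^n}]\ge\E[\hat G]=v$, while $\E[R^{\nu^n}]\le v$ for every $n$.
\end{proof}

\section{Explicit illustrations}

In both examples $L$ is independent of $\bF$ and $\lambda$ is constant. Thus $p_T(l)=1$, and $\tau=l/\lambda$ is deterministic.

\medskip
\noindent$\bullet$ {\it The terminal condition}

Take $\mu=\mu^1=0$, $\sigma=\sigma^1=1$, $\gamma$ constant and $\tau\le T$. Then $K=1$. For any strategies $\pi$ and $\kappa$, the process $X^\pi N^\kappa$ is a positive supermartingale. Jensen's inequality and Lemma \ref{jump} give directly
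\[
V^\delta_0(l)=U(X_0)(1+\delta\gamma)^p,
\]
and this value is attained by trading only at $\tau$. So $Y_0=(1+\delta\gamma)^p$, in agreement with the solution $y\equiv(1+\delta\gamma)^p$, $\phi\equiv0$ of \eqref{cont}. If the terminal value were divided by $p$, Lemma \ref{ito} with $\pi=0$ would force every solution to start at or above $(1+\delta\gamma)^p/p$, which exceeds $Y_0$. This justifies the correction in Remark \ref{compare}.

\medskip
\noindent$\bullet$ {\it An infinite value}

Take $\tau>T$, $\sigma=1$ and $\mu_t=e^{W_{T/2}}\1_{t>T/2}$, so that \eqref{int} holds. The strategy $\pi=\mu/(1-p)$ is nonnegative and admissible. Conditioning on $\F_{T/2}$ gives
\[
\E[(X^\pi_T)^p]=\E\Big[\exp\Big(\frac{pT}{4(1-p)}\,e^{2W_{T/2}}\Big)\Big]=\infty .
\]
By Theorem \ref{main}, the BSDE has no solution in this case. Finiteness of the value is therefore not a consequence of the other assumptions.

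\end{document}
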